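# Spontaneous Stochasticity and Trainability of ReLU Networks: A Turbulent Transport Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory describes the training of a wide network as a flow that carries each neuron from its initial position. Its global convergence theorems therefore assume that the neurons are spread out at the start, or else add independent noise to each of them. We show that for ReLU units this picture fails once the noise of stochastic gradient descent (SGD) is retained, although all neurons see the same samples. For online SGD with noisy labels, we prove that the empirical distribution of the neurons converges, as the width grows and the step shrinks, to a solution of Dean's equation with correlated noise. This limit is not carried by a flow of maps. However concentrated the initialization, its support is the whole parameter space at every positive time. Nevertheless it is singular at almost every time. An arbitrarily short run of SGD thus creates the initial condition that global convergence theorems require. The proof treats the gradient of the ReLU as a turbulent velocity field whose roughness is critical, so that every length scale adds a fixed amount to the speed at which the support grows.

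## 1. Introduction

Neural networks are trained by local descent on a non-convex loss, and a central task of their theory is to explain why this succeeds. For one hidden layer, a partial explanation comes from treating the neurons as interacting particles [RV, MMN, CB, SS]. When the width is large, their empirical distribution descends a convex energy.

Convexity does not suffice, because a transport equation cannot use a region of parameter space that contains no neurons. Existing theorems deal with this in two ways. Some assume an initialization with large support, which the flow then preserves [RV, CB, W]. Others add an independent Brownian motion to each neuron [MMN, LJM].

The noise that SGD really produces is of a different kind. Rotskoff and Vanden-Eijnden [RV, Section 4] pointed out that it is shared by the neurons, and formally derived a Dean equation with correlated noise. Gess, Gvalani and Konarovskyi [GGK] made this rigorous for Lipschitz coefficients, and showed that the solution is still the image of the initial distribution under a random flow. Such a noise cannot break up an infinitesimal cluster of neurons, and it may even drive neurons together [CKYG].

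The ReLU falls outside this theory. Its gradient jumps, so the random velocity field generated by SGD has Hölder exponent only $1/2$. Fields of this kind appear in Kraichnan's model of turbulence. There, nearby particles can separate in a time that does not depend on their initial distance, an effect called spontaneous stochasticity [BGK, GV, EV]. Le Jan and Raimond [LR] constructed the resulting flows of Markov kernels. Drivas, Galeati and Pappalettera [DGP] proved the sharp growth law for the variance of a cloud started at a point.

We bring this point of view to training and obtain the following.

1. SGD on a ReLU network, with both layers trained, has a stochastic mean-field limit.
2. The limit fills the whole parameter space instantly, with bounds that do not deteriorate as the initialization shrinks to a point.
3. The limit is singular, even if the initialization has a smooth density.

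A smooth flow preserves compact support and absolute continuity, so (2) and (3) are both impossible for smooth units. Independent noise would give (2) but exclude (3). Statement (2) is also much stronger than particle separation: the typical width of a cloud grows only linearly in time, while its support becomes everything at once. I know of no earlier proof of (2) or (3) even for isotropic Kraichnan flows. The closest analogue of (2) that I know is the description of the support of one-dimensional sticky flows in [SSS].

### 1.1. Problem set-up

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $P_y$ be the orthogonal projection onto $y^\perp$. A neuron is a point $\theta=(c,z)$ of $D=\mathbb R\times\mathbb S$, and the network is

$$f^{(n)}(x)=\frac1n\sum_{i=1}^n c^i\,\hat\varphi(x,z^i),\qquad \hat\varphi(x,z)=\max(z\cdot x,0),\qquad x\in\mathbb S. \tag{1}$$

Let $\nu$ be the data distribution, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(\nu)$. The loss for a target $f$ is $\mathcal L=\frac12\|f-f^{(n)}\|^2$. Its infimum over networks of all widths is $\mathcal L^*$.

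**Assumption 1.1.** The target $f$ is bounded and measurable. The measure $\nu$ has a smooth density $\rho$ with respect to the uniform probability on $\mathbb S$, and $\max\rho<\frac{d-2}{2}\min\rho$.

This covers uniform data for $d\ge5$, and any given ratio $\max\rho/\min\rho$ when $d$ is large.

**Assumption 1.2.** The initial neurons are independent with law $\mu_{\rm in}\in\mathcal I_R$. Here $\mathcal I_R$ is the set of laws on $D$ with $\int e^{|c|}d\mu_{\rm in}\le R$ whose $z$-marginal has no atoms.

In particular, $\mu_{\rm in}$ may be supported in an arbitrarily small ball.

The gradient of $c\,\hat\varphi(x,z)$ on $D$ is

$$G(\theta)(x)=(G^c,G^z)=\big(\hat\varphi(x,z),\ c\,\mathbf 1_{z\cdot x>0}\,P_zx\big). \tag{2}$$

Online SGD with step $\eta\le1$ updates every neuron by

$$\theta^i\leftarrow\Pi\Big(\theta^i+\eta\,\big(y_k-f^{(n)}(x_k)\big)\,G(\theta^i)(x_k)\Big),\qquad y_k=f(x_k)+\sqrt{\sigma/\eta}\;\xi_k . \tag{3}$$

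Here $\Pi(c,w)=(c,w/|w|)$, and the $x_k\sim\nu$ and $\xi_k\sim N(0,1)$ are independent. We write $\mu_t^{(n)}$ for the empirical distribution after $\lfloor t/\eta\rfloor$ steps, with $t$ in a fixed interval $[0,T]$.

The number $\sigma>0$ is the step times the label variance. It is fixed, but may be as small as we like. This scaling keeps the noise alive as $\eta\to0$, and it corresponds to the white noise model of nonparametric regression. The label noise may belong to the data or be added on purpose, as in [BGVV]. No noise is added to the parameters. Our question is:

> *Can a noise that is common to all neurons spread them over the parameter space, however concentrated they are at the start?*

### 1.2. Main results and organization

In Sec. 2 we study neurons driven by the label noise alone. In Sec. 3 we show that $\mu^{(n)}_t$ converges in law as $n\to\infty$ and $\eta\to0$, at any relative rate (Proposition 3.1). The limit satisfies, for $\chi\in C_c^\infty(D)$,

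$$d\mu_t(\chi)=\big\langle\mu_t(G\cdot\nabla\chi),\,(f-f_t)\,dt+\sqrt\sigma\,dW_t\big\rangle+\sigma\,\mu_t(\mathcal A\chi)\,dt . \tag{4}$$

Here $f_t=\int c\,\hat\varphi(\cdot,z)\,d\mu_t$, $W$ is a cylindrical Wiener process on $H$, and $\mathcal A\chi=\frac12\int\nabla^2\chi(G,G)\,d\nu$. This is the equation of [RV] in the regime where label noise dominates.

Sec. 4 contains the main result (Proposition 4.3):

$$\text{almost surely,}\qquad \operatorname{supp}\mu_t=D\quad\text{for all } t\in(0,T]. \tag{5}$$

It holds uniformly in the initialization (Proposition 4.4). For every $t>0$, nonempty open $O\subset D$ and $\epsilon>0$, there is $m>0$ such that

$$\inf_{\mu_{\rm in}\in\mathcal I_R}\ \liminf_{n\to\infty,\ \eta\to0}\ \operatorname{Prob}\big(\mu^{(n)}_t(O)>m\big)\ge1-\epsilon. \tag{6}$$

Moreover, the law of a single neuron, given its starting point and the entire limiting noise, has full support. So no flow map exists.

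In Sec. 5 we prove that $\mu_t$ is singular (Proposition 5.1). In Sec. 6 we draw the consequences for training (Proposition 6.1). Sec. 7 illustrates the mechanism for uniform data, and Sec. 8 discusses what remains open.

## 2. Neurons driven by the label noise alone

### 2.1. Limiting stochastic differential equation

If the residual $f-f^{(n)}$ is removed from (3), the neurons no longer interact:

$$\theta^i\leftarrow\Pi\big(\theta^i+\sqrt{\sigma\eta}\,\tilde\xi_k\,G(\theta^i)(x_k)\big),\qquad \tilde\xi_k\sim N(0,1). \tag{7}$$

Put $B^\eta_t(g)=\sqrt\eta\sum_{k<\lfloor t/\eta\rfloor}\tilde\xi_k\,g(x_k)$, for $g$ in a countable family of bounded functions that is dense in $H$ and contains $f$. One step of (7) changes $\theta$ by

$$\sqrt{\sigma\eta}\,\tilde\xi\,G-\tfrac12\sigma\eta\,\tilde\xi^2|G^z|^2\,(0,z)+O\big(\eta^{3/2}|c\,\tilde\xi|^3\big).$$

The weight $c$ is a martingale, and each of its moments is bounded in terms of $R$ and $\sigma T$. The map $\theta\mapsto G(\theta)\in H^{1+d}$ is continuous by (9) below.

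The usual diffusion approximation [SV, Section 11.2] therefore shows that $(B^\eta,\theta^1,\theta^2,\dots)$ is tight, and that its limit points solve the corresponding martingale problem. In a limit point, $B$ is a cylindrical Wiener process. The martingale part of $\theta^i$ differs from $\sqrt\sigma\int\langle G(\theta^i),dB\rangle$ by a martingale with zero bracket. Hence each $\theta^i$ solves

$$d\theta_t=\sqrt\sigma\,\langle G(\theta_t),dB_t\rangle+\sigma a(\theta_t)\,dt,\qquad a=\big(0,-\tfrac12\|G^z\|^2z\big). \tag{8}$$

We call a weak solution of (8) a *free neuron*. Several free neurons always share the same filtration $(\mathcal F_t)$ and the same $B$. The generator of $k$ of them is written $\sigma\mathcal A^{(k)}$, so that $\mathcal A^{(1)}=\mathcal A$.

The same argument shows that families of free neurons with initial laws in $\mathcal I_R$ are tight, and that their limit points are again families of free neurons. Note also that $\|\hat\varphi(\cdot,z)\|$ is bounded below. By the occupation formula, $c_t\ne0$ for almost every $t$.

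### 2.2. Roughness of the noise

For two points $\theta,\theta'$, set

$$r=|z-z'|,\qquad \Sigma=\int\big(G^z(\theta)-G^z(\theta')\big)^{\otimes2}d\nu .$$

**Lemma 2.1.** There is $C$, depending only on $\nu$, such that

$$\|G^c(\theta)-G^c(\theta')\|\le r,\qquad \operatorname{tr}\Sigma\le C\big(c^2r+(c-c')^2\big), \tag{9}$$

$$\omega\cdot\Sigma\omega\ge C^{-1}c^2r|\omega|^2\ \text{ for }\omega\perp z,\qquad \operatorname{tr}(P_{z-z'}\Sigma)\ge C^{-1}c^2r, \tag{10}$$

$$\mathcal A^{(2)}\log|z\mp z'|\ge-C(c^2+c'^2)\quad\text{if } z\neq\pm z'\text{ respectively}, \tag{11}$$

$$\mathcal A^{(2)}r^{1/2}\ge C^{-1}c^2r^{-1/2}-C(c^2+c'^2)\quad\text{if } r>0. \tag{12}$$

*Proof.* Choose coordinates with $z=e_1$ and $z'=\cos\vartheta\,e_1+\sin\vartheta\,e_2$, where $r\le\vartheta\le\pi r/2$. Write $x=(\varrho\cos\alpha,\varrho\sin\alpha,x_\perp)$. Under the uniform measure $dx$, the angle $\alpha$ is uniform and independent of $(\varrho,x_\perp)$, and $\varrho^2$ has mean $2/d$.

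Exactly one of the two units is active on a set of uniform measure $\vartheta/\pi$. Together with $|P_z-P_{z'}|\le2r$, this gives (9).

On the wedge $\mathcal W=\{z\cdot x>0\ge z'\cdot x\}$ we have $G^z(\theta)-G^z(\theta')=cP_zx$. For $\omega=(0,\omega_2,\omega_\perp)$,

$$\int_{\mathcal W}(\omega\cdot x)^2dx=\frac{\omega_2^2}{\pi d}\int_0^\vartheta\cos^2u\,du+\frac{\vartheta\,|\omega_\perp|^2}{2\pi d}\ge\frac{\vartheta\,|\omega|^2}{4\pi d}.$$

This proves the first half of (10).

For $\iota=\pm1$, put

$$y=z-\iota z',\quad \hat y=y/|y|,\quad N=G^z(\theta)-\iota G^z(\theta'),\quad \zeta=c\,\mathbf 1_{z\cdot x>0}-\iota c'\,\mathbf 1_{z'\cdot x>0}.$$

The component of $N$ orthogonal to $e_1,e_2$ is $\zeta x_\perp$. Since $\zeta$ depends only on $\alpha$,

$$\|P_yN\|^2\ge I:=\frac{d-2}{d}\min\rho\int\zeta^2dx .$$

For $\iota=1$ we have $\zeta=c$ on $\mathcal W$, so $I\ge C^{-1}c^2r$. This completes (10).

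Next, $|\hat y\cdot z|=|\hat y\cdot z'|=|y|/2$, and so

$$\hat y\cdot N=\zeta\,\hat y\cdot x+O\big(|y|(|c|+|c'|)\big).$$

Also $\|\zeta\,\hat y\cdot x\|^2\le\frac2d\max\rho\int\zeta^2dx$. By Assumption 1.1, this is at most $I$ times a constant smaller than one. Young's inequality gives

$$\|\hat y\cdot N\|^2\le I+C|y|^2(c^2+c'^2).$$

Finally, for an increasing function $\phi$, Itô's formula gives

$$\mathcal A^{(2)}\phi(|y|)\ge\tfrac12\phi''\,\|\hat y\cdot N\|^2+\frac{\phi'}{2|y|}\,\|P_yN\|^2-C\phi'\,|y|\,(c^2+c'^2).$$

The logarithm and the square root yield (11) and (12). ∎

Stop $\log|z_t\mp z'_t|$ when the distance reaches $1/j$. By (11), and because the distance is at most $2$, the conditional probability that this happens before $T$ is $O(1/\log j)$. Hence two free neurons with $z_s\ne z_s'$ have $z_t\ne z'_t$ for all $t\ge s$, and likewise with $-z'$ in place of $z'$. If their initial laws are in $\mathcal I_R$ and $z_0\ne z_0'$, then (12) gives

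$$\mathbb E\int_0^Tc_t^2\,r_t^{-1/2}\,dt\le C(\nu,\sigma,R,T). \tag{13}$$

The bound does not depend on the initial distance.

### 2.3. Uniqueness in law

**Lemma 2.2.** The law of $(\theta,B)$ in (8) is determined by that of $\theta_0$. The law of a pair of free neurons is determined by its initial law, provided $z_0\notin\{z_0',-z_0'\}$ almost surely.

*Proof.* A martingale problem with smooth drift and smooth, possibly degenerate, covariance has a unique solution up to the exit from compact sets, because the square root of the covariance is locally Lipschitz [SV, Theorem 5.2.3 and Section 10.1].

Our coefficients are integrals of smooth functions over a hemisphere or over the intersection of two hemispheres. They are smooth for one neuron, and for two neurons on $\{z\ne\pm z'\}$. The pair never leaves this set, which proves the second claim.

For the first claim, let $g_t$ be a deterministic step function with values in $C^\infty(\mathbb S)$. Let $\mathcal E(g)$ be the stochastic exponential of $\int\langle g,dB\rangle$ at time $T$. Tilting by $\mathcal E(g)$ adds the smooth drift $\sqrt\sigma\langle G,g_t\rangle$ to (8). So $\mathbb E[F(\theta)\mathcal E(g)]$ is determined for every bounded $F$. The variables $\mathcal E(g)$ span a dense subspace of the square integrable functions of $B$. ∎

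Given $B$, draw $\theta^1,\theta^2,\dots$ independently from the conditional law of a free neuron started from $\mu_{\rm in}$. By the Yamada–Watanabe construction [KS, Section 5.3.D], they are free neurons for their joint filtration. We denote their law by $\mathbb Q$ and set

$$\mu_t=\mathbb Q\big(\theta^1_t\in\cdot\mid B\big)=\lim_{N\to\infty}\frac1N\sum_{i\le N}\delta_{\theta^i_t}. \tag{14}$$

Future increments of $B$ are independent of $\mathcal F_t$, so $\mu_t$ depends only on $B|_{[0,t]}$.

## 3. Training by online stochastic gradient descent

### 3.1. Removing the interaction

The residual enters (3) in the same way as the label noise, so a change of measure removes it. This use of Girsanov's theorem is known for fluid equations with transport noise [GL]. Here it is exact at finite $n$ and $\eta$.

Let $f_k$ be the network after $k$ steps, and set

$$h_k=(f-f_k)/\sqrt\sigma,\qquad \tilde\xi_k=\xi_k+\sqrt\eta\,h_k(x_k).$$

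Then (3) becomes (7). Let $\mathbb Q^n$ be the law under which the $\tilde\xi_k$ are standard Gaussians, independent of each other and of everything else. The law of SGD is $\mathbb P^n=Z^n\mathbb Q^n$, where

$$\log Z^n=\sum_{k<\lfloor T/\eta\rfloor}\Big(\sqrt\eta\,h_k(x_k)\,\tilde\xi_k-\frac\eta2h_k(x_k)^2\Big). \tag{15}$$

Let $M_k$ be the mean of $(c^i)^2$ over the neurons after $k$ steps. Under $\mathbb P^n$, the conditional mean of $M_{k+1}-M_k$ is at most

$$2\eta\langle f-f_k,f_k\rangle+\eta^2\|f-f_k\|^2+\sigma\eta\le\eta\big(\|f\|^2+\sigma\big).$$

Since $\|f_k\|^2\le M_k$, the relative entropy satisfies

$$\mathbb E_{\mathbb Q^n}[Z^n\log Z^n]=\frac\eta2\sum_k\mathbb E_{\mathbb P^n}\|h_k\|^2\le C(\|f\|,\sigma,R,T). \tag{16}$$

### 3.2. Law of Large Numbers (LLN)—mean field limit

We first work under $\mathbb Q^n$. Let $\Lambda^n$ be the empirical measure of the $n$ trajectories. Its mean is tight, so $(B^\eta,\Lambda^n)$ is tight. Let $(B,\Lambda)$ be a limit point. By exchangeability and Lemma 2.2, every bounded continuous path functional $F$ satisfies

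$$\mathbb E[\Lambda(F)\mid B]=\mathbb E_{\mathbb Q}[F(\theta^1)\mid B],\qquad \mathbb E\,\Lambda(F)^2=\mathbb E_{\mathbb Q}[F(\theta^1)F(\theta^2)]=\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[F(\theta^1)\mid B]^2\big].$$

Thus $\Lambda(F)$ has zero conditional variance, and $\Lambda$ is the conditional law of $\theta^1$ given $B$.

Next we pass to the limit in (15). The term $\sum\sqrt\eta f(x_k)\tilde\xi_k$ equals $B_T^\eta(f)$. For the term containing $f_k$, use the exact identity

$$M_{k+1}-M_k=2\sqrt{\sigma\eta}\,\tilde\xi_kf_k(x_k)+\sigma\eta\,\tilde\xi_k^2\,\frac1n\sum_i\hat\varphi(x_k,z^i)^2 .$$

The sum over $k$ of the last term differs from its compensator by a martingale of variance $O(\eta)$. The same is true of $\eta\sum h_k(x_k)^2$. In the limit, Itô's formula averaged over the neurons in (14) gives

$$\mu_T(c^2)-\mu_0(c^2)=2\sqrt\sigma\int_0^T\langle f_t,dB_t\rangle+\sigma\int_0^T\mu_t\big(\|\hat\varphi(\cdot,z)\|^2\big)\,dt .$$

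With the moment bounds on $c$, it follows that $Z^n$ converges in law, jointly with $(B^\eta,\Lambda^n)$, to

$$Z=\exp\Big(\int_0^T\langle h_t,dB_t\rangle-\frac12\int_0^T\|h_t\|^2dt\Big),\qquad h_t=\frac{f-f_t}{\sqrt\sigma}. \tag{17}$$

By (16) the $Z^n$ are uniformly integrable. Hence $\mathbb P=Z\mathbb Q$ is a probability, and the convergence under $\mathbb Q^n$ transfers to $\mathbb P^n$. Fatou's lemma extends (16) to $Z$. Under $\mathbb P$, the process $W=B-\int h\,dt$ is a Wiener process, and averaging Itô's formula for $\chi(\theta^i_t)$ gives (4). This proves:

**Proposition 3.1 (LLN).** *Under Assumptions 1.1 and 1.2, let $n\to\infty$ and $\eta\to0$. Then $(\mu^{(n)}_t)_{t\le T}$ converges in law, in the Skorokhod topology, to the continuous process (14) under $\mathbb P=Z\mathbb Q$. This process solves (4). The measures $\mathbb P$ and $\mathbb Q$ are equivalent, and the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is bounded uniformly over $\mu_{\rm in}\in\mathcal I_R$.*

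It is therefore enough to prove almost sure statements for free neurons. In Secs. 4 and 5 we rescale time in (8) so that $\sigma=1$.

## 4. Support of the limit—infinite speed of propagation

Call a *population* an exchangeable sequence of free neurons with $\mathbb E(c_0^1)^2<\infty$ such that, for every $t>0$, the directions $z^i_t$ are almost surely distinct. The sequence in (14) is a population.

Let $\mu_t$ be the time marginals of its de Finetti measure, and let $S_t$ be the closure of $\{\theta^i_t:i\ge1\}$. Almost surely, for all $t$, we have $S_t=\operatorname{supp}\mu_t$, and every open set meeting $S_t$ contains infinitely many neurons. So for each $t>0$, almost surely,

$$\text{every }(c,z)\in S_t\text{ is a limit of points }(c',z')\in S_t\text{ with }z'\neq z. \tag{18}$$

The idea of the proof is as follows. By (10), two neighbouring neurons separate by a distance of order $\varepsilon$ in time $\varepsilon$. If we repeatedly keep the one that has advanced further in a chosen direction, we travel inside $S_t$ with an extra velocity of some size $\kappa$, independent of $\varepsilon$.

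Two paths steered with the same velocity still separate at the same rate. We can therefore select between them on a much larger scale and gain $\kappa$ again. There are infinitely many scales, so the speed is unbounded. We implement this with perturbed test functions, in the spirit of [Ev].

### 4.1. Attainable speeds

Fix $L>1$ and let $D_L=\{1/L<|c|<L\}\times\mathbb S$. Let $v\in[0,\infty)^k$ and $0<s<t\le T$. A *$v$-test function* is a smooth function $\Psi$ on a relatively open set $\mathcal O\subset[s,t]\times D_L^k$ such that $\{\Psi\ge0\}$ is compact and

$$\mathcal H_v\Psi:=\partial_u\Psi+\mathcal A^{(k)}\Psi+\sum_{j=1}^kv_j|\nabla_{z_j}\Psi|>0\quad\text{on }\{\Psi\ge0\}. \tag{19}$$

Here $u$ is time, and gradients on $\mathbb S$ are regarded as vectors of $\mathbb R^d$. The positive part $\Psi_+$, extended by zero, is continuous. Put

$$\Phi_u(\Psi)=\mathbb E\sup_{S_u^k}\Psi_+(u,\cdot).$$

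We say that $v$ is *attainable* if $\Phi_t(\Psi)\ge\Phi_s(\Psi)$ for all $s<t$ and all $v$-test functions on $[s,t]$. This property is invariant under permutations of the entries of $v$.

**Lemma 4.1.** For every $k$, the vector $v=0$ is attainable.

*Proof.* Apply Itô's formula to $\phi(\Psi)$, with $\phi$ smooth, convex and zero on $(-\infty,0]$, and let $\phi$ tend to the positive part. This shows that $\Psi_+(u,\theta_u^{i_1},\dots,\theta_u^{i_k})$ is a submartingale for any indices, distinct or not. A countable supremum of uniformly bounded submartingales is a submartingale. ∎

### 4.2. The gain from one more scale

**Lemma 4.2.** There is $\kappa>0$, depending only on $L$ and $\nu$, with the following property. If $\tilde v=(v_1,\dots,v_k,v_k)$ is attainable, then so is $v^+=(v_1,\dots,v_{k-1},v_k+\kappa)$.

*Proof.* **Step 1: a profile.** Let $\theta,\theta'\in D_L$ with $r>0$ and $(c-c')^2\le\varepsilon$, and let $\omega\perp z$. By (9) and (10), the rescaled quantities $Y=(z'-z)/\varepsilon$ and $M=\Sigma/\varepsilon$ satisfy

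$$\omega\cdot M\omega\ge b|Y||\omega|^2,\qquad\operatorname{tr}(P_YM)\ge b|Y|,\qquad\operatorname{tr}M\le b^{-1}(1+|Y|), \tag{20}$$

with $b=b(L,\nu)>0$. Set

$$A=1+12/b,\qquad\lambda=be^{-A/2}/\sqrt{32},\qquad\kappa=\lambda b^2/8,\qquad w(Y)=(1+|Y|^2)^2 .$$

For $\tau\in[0,1]$ and $|\omega|\le1$, define

$$\Gamma(\tau,Y,\omega)=\lambda\Big[(\omega\cdot Y)^2+|\omega|^2\big(b\tau|Y|+\tfrac14b^2\tau^2\big)\Big]-4\lambda^3e^{A\tau}w(Y)-\kappa\tau .$$

Let $\mathcal G=-\partial_\tau+\frac12M:\nabla_Y^2$. Applied to the square bracket, $\mathcal G$ gives

$$\omega\cdot M\omega-b|Y||\omega|^2+\tfrac12b\tau|\omega|^2\Big(\frac{\operatorname{tr}(P_YM)}{|Y|}-b\Big),$$

which is nonnegative by (20). Also $\nabla^2w\le12(1+|Y|^2)\,\mathrm{Id}$, so $\frac12M:\nabla^2w\le12w/b$. Consequently

$$\mathcal G\Gamma\ge\kappa+4\lambda^3w. \tag{21}$$

Since $\lambda x^2-4\lambda^3x^4\le|x|/2$ for real $x$, and $4\lambda^3e^A=\kappa$, we also have

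$$\Gamma(0,Y,\omega)\le\tfrac12|\omega\cdot Y|,\qquad\Gamma(1,0,\omega)=-2\kappa(1-|\omega|^2),\qquad\Gamma\le C-\lambda^3w. \tag{22}$$

**Step 2: doubling the last variable.** Let $\Psi$ be a $v^+$-test function. Shrinking $\mathcal O$ around $\{\Psi\ge0\}$ does not change $\Psi_+$. We may therefore assume that $\Psi$ is the restriction of a smooth compactly supported function, that $\mathcal H_{v^+}\Psi>0$ on $\mathcal O$, and that $\{\Psi\ge-\delta_0\}$ is compact in $\mathcal O$ for some $\delta_0>0$.

Write $\theta=(c,z)$ for the $k$th variable. Let $\Psi'$ denote $\Psi$ with $\theta$ replaced by a new variable $\theta'$. Fix $\gamma\in(0,1)$ and put

$$p=\nabla_z\Psi,\qquad q=\sqrt{|p|^2+\gamma^2},\qquad\omega=p/q .$$

On a block $[u_0,u_0+\varepsilon]\subset[s,t]$, with $\tau=(u_0+\varepsilon-u)/\varepsilon$ and $0<\delta\le\varepsilon$, define

$$\tilde\Psi=\frac{\Psi+\Psi'}2+\varepsilon\,q\,\Gamma(\tau,Y,\omega)-\frac{(c-c')^2}{\varepsilon^{3/2}}+\delta\log\frac r2 . \tag{23}$$

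Its domain is the open set where $\Psi$ and $\Psi'$ are defined and $r>0$. It is smooth there. Below, constants and $o(1)$ terms as $\varepsilon\to0$ may depend on $\Psi$, $v$ and $\gamma$. They are uniform in the point, in the block and in $\delta$.

On $\{\tilde\Psi\ge0\}$, the last bound in (22) gives

$$\varepsilon\gamma\lambda^3w+\varepsilon^{-3/2}(c-c')^2+\delta\log(2/r)\le C.$$

Hence

$$|\theta-\theta'|\le C\varepsilon^{3/4}, \tag{24}$$

and $r$ is bounded below by a positive number depending on $\delta$. Moreover $\Psi+\Psi'\ge-C\varepsilon$ and $|\Psi-\Psi'|\le C\varepsilon^{3/4}$. For small $\varepsilon$, both $\Psi$ and $\Psi'$ are thus at least $-\delta_0$. So $\{\tilde\Psi\ge0\}$ is compact, and (20) applies on it.

**Step 3: $\tilde\Psi$ is a $\tilde v$-test function.** We apply $\partial_u+\mathcal A^{(k+1)}$ to the four terms of (23), on the set $\{\tilde\Psi\ge0\}$.

- The first term gives $(\partial_u+\mathcal A^{(k)})\Psi+o(1)$, by (24) and continuity of the coefficients.
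- For the second, regard $q\Gamma$ as a function of the slow variables $(u,\theta_1,\dots,\theta_k)$ and of $(\tau,Y)$. Its derivatives of order at most two in the slow variables and at most one in $Y$ are $O(w)$. By (9) and (24), the drift of $Y$ and its covariation with the slow variables are $o(1/\varepsilon)$. The covariance of $Y$ is $M/\varepsilon$. This term therefore gives $q\,\mathcal G\Gamma+o(1)w$.
- The third gives at least $-\varepsilon^{-3/2}r^2\ge-\varepsilon^{1/2}w$, by (9).
- The fourth gives at least $-C\delta$, by (11).

Now consider the gradients. For $j<k$ we have $\nabla_{z_j}\tilde\Psi=\nabla_{z_j}\Psi+o(1)w$. A function of $z'-z$ with Euclidean gradient $g$ contributes $(P_{z'}-P_z)g=O(r|g|)$ to $\nabla_z+\nabla_{z'}$. In (23) we have $|g|\le Cw+\delta/r$. Therefore

$$|\nabla_z\tilde\Psi|+|\nabla_{z'}\tilde\Psi|\ge|\nabla_z\tilde\Psi+\nabla_{z'}\tilde\Psi|\ge|p|-o(1)w .$$

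Combining these estimates with (21) and $q\ge\max(|p|,\gamma)$, we get

$$\mathcal H_{\tilde v}\tilde\Psi\ge\mathcal H_{v^+}\Psi+\big(4\lambda^3\gamma-o(1)\big)w>0$$

for small $\varepsilon$. Since $\tilde v$ is attainable, $\Phi_{u_0+\varepsilon}(\tilde\Psi)\ge\Phi_{u_0}(\tilde\Psi)$.

**Step 4: the ends of the block.** At $\tau=0$, on $\{\tilde\Psi\ge0\}$, Taylor's formula with (22) and (24) gives

$$\varepsilon q\Gamma\le\tfrac12|p\cdot(z'-z)|\le\tfrac12|\Psi'-\Psi|+C|c-c'|+C\varepsilon^{3/2}.$$

The third term of (23) absorbs $C|c-c'|$ up to $C\varepsilon^{3/2}$. Thus $\tilde\Psi_+\le\max(\Psi_+,\Psi'_+)+C\varepsilon^{3/2}$, and

$$\Phi_{u_0+\varepsilon}(\tilde\Psi)\le\Phi_{u_0+\varepsilon}(\Psi)+C\varepsilon^{3/2}.$$

At $\tau=1$, take a point of $S_{u_0}^k$ where $\Psi>0$. By (18) we can choose $\theta'\in S_{u_0}$ arbitrarily near $\theta$ with $r>0$. Let $\delta\downarrow0$, and then $\theta'\to\theta$. By (22), $\tilde\Psi$ tends to

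$$\Psi-2\kappa\varepsilon\gamma^2/q\ge\Psi-2\kappa\gamma\varepsilon.$$

Monotone convergence gives $\lim_{\delta\downarrow0}\Phi_{u_0}(\tilde\Psi)\ge\Phi_{u_0}(\Psi)-2\kappa\gamma\varepsilon$.

Divide $[s,t]$ into blocks of length $\varepsilon$ and sum these inequalities:

$$\Phi_t(\Psi)\ge\Phi_s(\Psi)-(t-s)\big(2\kappa\gamma+C\varepsilon^{1/2}\big).$$

Let $\varepsilon\to0$ and then $\gamma\to0$. ∎

Applying Lemma 4.2 $k$ times turns the attainable vector with $2k$ entries equal to $j\kappa$ into the vector with $k$ entries equal to $(j+1)\kappa$. By induction from Lemma 4.1, **the vector $(j\kappa,\dots,j\kappa)$ is attainable for every $j$ and every length.**

### 4.3. Filling the parameter space

*The directions.* Fix $t>0$, a point $(c_0,z_0)\in D$, and an integer $N\ge2$ with $Nc_0^2>1$. Put

$$\psi_\ell(\theta)=1-N(c-c_0)^2-\ell\,(1-z\cdot z_0),\qquad1\le\ell\le N.$$

The sets $\{\psi_\ell\ge0\}$ lie in one compact subset of some $D_L$. On them $z\cdot z_0\ge0$, and so $|\nabla_z\psi_\ell|\ge1-z\cdot z_0$.

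Let $\ell(u)$ increase linearly from $1$ to $N$ on $[s,t]$. Let $K$ exceed all the $|\mathcal A\psi_\ell|$ on these sets; it does not depend on $s$. Then $\psi_{\ell(u)}-K(t-u)$ is a $v$-test function for every $v\ge(N-1)/(t-s)$. Since arbitrarily large speeds are attainable,

$$\mathbb E\sup_{S_t}(\psi_N)_+\ge\mathbb E\sup_{S_s}(\psi_1)_+-K(t-s).$$

Let $s\uparrow t$. The paths are continuous, so by Fatou's lemma the lower limit of the right side is at least $\mathbb E\sup_{S_t}(\psi_1)_+$. But $\psi_N\le\psi_1$. Hence, almost surely,

$$\sup_{S_t}(\psi_N)_+=\sup_{S_t}(\psi_1)_+ .$$

By continuity in $(c_0,z_0)$, this holds for all admissible $(c_0,z_0,N)$ at once.

Suppose $(c_0,z)\in S_t$ with $c_0\ne0$ and $z\cdot z_0>0$. Then the right side is positive, and letting $N\to\infty$ shows that $(c_0,z_0)\in S_t$. Three such moves join any two points of the sphere. So for each $t>0$, almost surely,

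$$(c,z)\in S_t,\ c\neq0\quad\Longrightarrow\quad\{c\}\times\mathbb S\subset S_t. \tag{25}$$

*The outer weights.* Fix $(c_0,z_0)\in D$ and let $\Delta_s=\inf_i|c^i_s-c_0|$. Its second moment is bounded on $[0,T]$.

For almost every $s$, almost surely no $c^i_s$ vanishes. Take such an $s$ and let $\delta\in(0,1)$. By (25) we can choose, $\mathcal F_s$-measurably, a number $c_*$ with $\Delta_s\le|c_*-c_0|\le\Delta_s+\delta$, and two neurons within $\delta$ of $(c_*,z_0)$ and $(c_*,-z_0)$.

Let $X_\pm$ be the increments of their outer weights over $[s,s+\varepsilon]$. Given $\mathcal F_s$, these are centred and have variance at most $\varepsilon$. By (9) and Itô's isometry, they are within $C(1+|c_*|)\varepsilon+C\delta$ in $L^2$ of

$$\langle\hat\varphi(\cdot,\pm z_0),B_{s+\varepsilon}-B_s\rangle.$$

The latter are independent Gaussians with variance of order $\varepsilon$, because the two units have disjoint supports. With $\beta=c_*-c_0$,

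$$\min_\pm(\beta+X_\pm)^2\le\beta^2+\beta(X_++X_-)-|\beta|\,|X_+-X_-|+X_+^2+X_-^2 .$$

Take expectations and let $\delta\to0$:

$$\mathbb E\Delta^2_{s+\varepsilon}\le\mathbb E\Delta_s^2-C^{-1}\sqrt\varepsilon\;\mathbb E\Delta_s+C\varepsilon .$$

Integration in $s$ gives $\int_0^{T-\varepsilon}\mathbb E\Delta_s\,ds\le C\sqrt\varepsilon$. So $\Delta_s=0$ almost surely for almost every $s$. Applying this to all rational $c_0$ and using (25), we find that $S_s=D$ almost surely for almost every $s$.

*All times at once.* Fix a ball $O\subset D$ and $t_0>0$. Cover $[t_0,T]$ by $O(1/\varepsilon)$ intervals of length at most $\varepsilon$, each starting at a time when $S_s=D$ almost surely. At each starting time, pick a neuron in the concentric ball of half the radius.

By the Burkholder–Davis–Gundy inequality for fourth moments, this neuron leaves $O$ during its interval with probability $O(\varepsilon^2)$. Hence $S_t$ meets $O$ for all $t\in[t_0,T]$ with probability $1-O(\varepsilon)$. Let $\varepsilon\to0$, and take countably many balls and values of $t_0$. Since $\mathbb P$ and $\mathbb Q$ are equivalent, we have proved:

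**Proposition 4.3 (Instantaneous full support).** *For every population, almost surely $\operatorname{supp}\mu_t=D$ for all $t\in(0,T]$. In particular, under Assumptions 1.1 and 1.2 and for every $\sigma>0$, this holds for the mean-field limit of SGD.*

### 4.4. Uniformity in the initial distribution

Fix $t>0$, a nonempty open set $O$, and $\epsilon>0$. We claim that there is $m>0$ with

$$\mathbb Q\big(\mu_t(O)\le m\big)\le\epsilon\quad\text{for all }\mu_{\rm in}\in\mathcal I_R. \tag{26}$$

Otherwise there are initial laws $\mu_{\rm in}^j$ for which $\mu_t(O)\le1/j$ with probability greater than $\epsilon$. Along a subsequence, their populations converge in law to an exchangeable sequence of free neurons.

The estimate (13) passes to the limit by Fatou's lemma. Since $c_s\neq0$ for almost every $s$, any two limiting neurons have distinct directions at almost every time. By Sec. 2.2 they then have distinct directions at all positive times. So the limit is a population, even if all its neurons start at one point.

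The complement of $O$ is closed. For every $N$, the first $N$ limiting neurons therefore avoid $O$ at time $t$ with probability at least $\limsup_j\epsilon(1-1/j)^N=\epsilon$. This contradicts Proposition 4.3 and proves (26).

The entropy bound of Proposition 3.1 gives $\mathbb P(E)\le C/\log(1/\mathbb Q(E))$ for every event $E$. So (26) also holds under $\mathbb P$, with a smaller $m$. The set $\{\mu:\mu(O)>m\}$ is weakly open, and (6) follows.

Finally, let $K_t=\mathbb Q(\theta^1_t\in\cdot\mid\theta^1_0,B)$. This kernel is the same under $\mathbb P$, because $Z$ is a function of $B$. Take refining countable partitions of $D$ with mesh tending to zero. Condition on $B$ and on the cell containing $\theta_0^1$. The result is the measure (14) for $\mu_{\rm in}$ conditioned on that cell, and its mass on $O$ tends to $K_t(O)$ by martingale convergence.

For cells in a fixed bounded set, these conditioned initial laws belong to one class $\mathcal I_{R'}$. By (26), the probability that $\theta_0^1$ lies in this bounded set and $K_t(O)=0$ is at most $\epsilon$, for every $\epsilon>0$. This proves:

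**Proposition 4.4 (Spontaneous stochasticity).** *Under Assumptions 1.1 and 1.2, the bound (6) holds. For each $t>0$, the conditional law of a neuron at time $t$, given its initial position and the whole path of $B$, almost surely has support $D$.*

Since $W$ is a function of $B$, the last statement also holds with $W$ in place of $B$.

## 5. Singularity of the limit

Full support does not come from smoothing. We show that if $\mu_t$ had an absolutely continuous part, the logarithm of its density near a typical neuron would diffuse at an infinite rate.

Work under $\mathbb Q$. Write $\mu_t=g_t\,d\theta+\mu_t^{\rm s}$ for the Lebesgue decomposition on $D$, which has dimension $d$. Let $k(Y)$ be the multiple of $(1+|Y|^2)^{-d}$ with integral one over $d$-dimensional subspaces of $\mathbb R^{1+d}$. Set

$$k_\varepsilon(\theta,\theta')=\varepsilon^{-d}k\Big(\frac{\theta'-\theta}\varepsilon\Big),\qquad J_\varepsilon(\theta,\theta')=\varepsilon^{-d-1}\nabla k\Big(\frac{\theta'-\theta}\varepsilon\Big)\cdot\big(G(\theta')-G(\theta)\big)\in H .$$

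For $\theta$ in a compact set and all $\theta'$,

$$|\mathcal A^{(2)}k_\varepsilon|\le C\varepsilon^{-1}k_\varepsilon,\qquad\|J_\varepsilon\|\le C\varepsilon^{-1/2}k_\varepsilon. \tag{27}$$

These bounds follow from (9), from $|\nabla^jk|\le C(1+|Y|)^{-j}k$, and from $|(\theta'-\theta)\cdot(a(\theta')-a(\theta))|\le r^2(c^2+c'^2)$.

Let $U_t=\int k_\varepsilon(\theta^1_t,\cdot)\,d\mu_t$. Averaging Itô's formula over the other neurons gives

$$dU_t=\mu_t\big(\mathcal A^{(2)}k_\varepsilon(\theta_t^1,\cdot)\big)\,dt+\big\langle\mu_t\big(J_\varepsilon(\theta_t^1,\cdot)\big),dB_t\big\rangle .$$

By (27), the deterministic functions

$$\alpha_\varepsilon(\theta)=\varepsilon\int\mathcal A^{(2)}k_\varepsilon\,d\theta',\qquad\beta_\varepsilon(\theta)=\varepsilon\Big\|\int J_\varepsilon\,d\theta'\Big\|^2$$

are locally bounded, uniformly in $\varepsilon$. Pass to a sequence $\varepsilon\to0$ along which they have local weak-$*$ limits $\alpha$ and $\beta$.

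We check that $\beta>0$ almost everywhere. Take $x=\varepsilon sz+\sqrt{1-\varepsilon^2s^2}\,\omega$, with $|s|\le1$ and $\omega\perp z$ a unit vector. We have

$$G(\theta')(x)-G(\theta)(x)=c\,\big(\mathbf 1_{z'\cdot x>0}-\mathbf 1_{z\cdot x>0}\big)(0,P_zx)+O(|\theta'-\theta|).$$

By dominated convergence,

$$\varepsilon\int J_\varepsilon(\theta,\theta')(x)\,d\theta'\longrightarrow c\int_{T_\theta D}\partial_\omega k(Y)\,\big(\mathbf 1_{s+\omega\cdot Y>0}-\mathbf 1_{s>0}\big)\,dY=-c\,k_1(s),$$

where $k_1>0$ is the one-dimensional marginal of $k$ on $T_\theta D$. In these coordinates $\nu(dx)\ge C^{-1}\varepsilon\,ds\,d\omega$. Fatou's lemma gives $\liminf\beta_\varepsilon\ge C^{-1}c^2$, and then $\beta\ge C^{-1}c^2$.

Given $B$, the neuron $\theta_t^1$ has law $\mu_t$. At $\mu^{\rm s}_t$-almost every position, $U_t\to\infty$. At Lebesgue-almost every position $\theta$, the differentiation theorem gives

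$$\int k_\varepsilon(\theta,\cdot)\,d\big|\mu_t-g_t(\theta)\,d\theta'\big|\to0.$$

At such a point $U_t\to g=g_t(\theta)$. By (27), the drift of $U_t$ is then $\varepsilon^{-1}(g\alpha_\varepsilon+o(1))$, and its quadratic variation has rate $\varepsilon^{-1}(g^2\beta_\varepsilon+o(1))$.

Now apply Itô's formula to $\varepsilon\,\chi(\theta_t^1)\,\phi(U_t)$, with $\chi\in C_c^\infty(D)$ and $\phi\in C_c^\infty((0,\infty))$, and take expectations. By (27) all the integrands are bounded, and those containing a derivative of $\chi$ are $O(\sqrt\varepsilon)$. In the limit,

$$\mathbb E\int_0^T\!\!\int_D\chi\,\Big[\alpha\,g_t\,\phi'(g_t)+\tfrac12\beta\,g_t^2\,\phi''(g_t)\Big]\,g_t\,d\theta\,dt=0 .$$

For almost every $\theta$, the formula

$$\mathfrak m(E)=\mathbb E\int_0^Tg_t(\theta)\,\mathbf 1_{\log g_t(\theta)\in E}\,dt$$

defines a finite measure on $\mathbb R$. Using a countable dense family of functions $\phi$, we see that it solves

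$$\tfrac12\beta(\theta)\,\mathfrak m''-\big(\alpha(\theta)-\tfrac12\beta(\theta)\big)\,\mathfrak m'=0$$

in the sense of distributions. The coefficients are constant and $\beta(\theta)>0$. So $\mathfrak m$ has a density that is affine, or a constant plus an exponential. It can be finite only if it vanishes. Thus $g_t=0$, which proves:

**Proposition 5.1 (Singularity).** *Under Assumptions 1.1 and 1.2, almost surely, the mean-field limit $\mu_t$ of SGD is singular with respect to the volume measure of $D$ for almost every $t\in(0,T]$.*

## 6. Trainability from concentrated initializations

We now run SGD for a time $t>0$, as short as we like, and then turn the noise off. This is an idealized form of the quench used in the experiments of [RV].

*Training the outer weights.* Freeze the directions and run

$$\dot c^i=\langle f-f^{(n)},\hat\varphi(\cdot,z^i)\rangle \tag{28}$$

for a time $s$. The loss is convex in $c=(c^1,\dots,c^n)$, so for any comparison vector $c_*$,

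$$\mathcal L(c(s))\le\mathcal L(c_*)+\frac{|c(0)-c_*|^2}{2ns}.$$

Choose a finite sum $\sum_jb_j\hat\varphi(\cdot,\zeta_j)$ with loss below $\mathcal L^*+\epsilon/2$. Choose disjoint open caps $O_j\ni\zeta_j$ so small that this remains true when each unit is replaced by any average of units from its cap.

By (6), the bound on $M_k$ in Sec. 3.1 and Markov's inequality, the following hold with limiting probability at least $1-\epsilon$: each cap contains a fraction $m_j>m$ of the neurons, and $|c(0)|^2/n\le C/\epsilon$.

Put $c_*^i=b_j/m_j$ if $z^i\in O_j$, and $c_*^i=0$ otherwise. Then $\mathcal L(c_*)\le\mathcal L^*+\epsilon/2$ and $|c_*|^2/n\le\sum_jb_j^2/m$. Neither $m$ nor $C$ depends on $\mu_{\rm in}$.

*Training both layers.* Alternatively, continue from $\mu_t$ by a $W_2$-continuous solution $(\mu_u)_{u\ge t}$ of (4) with $\sigma=0$. Its velocity is $(-V_u,-c\nabla V_u)$, where $V_u(z)=\langle f_u-f,\hat\varphi(\cdot,z)\rangle$. Since $f_u-f$ is bounded, $\nabla V_u$ is Lipschitz. The characteristics thus form a flow of homeomorphisms, and full support persists.

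We can now use the escape argument of Chizat and Bach [CB]. Suppose $\mu_u$ converges in $W_2$, so that $V_u\to V_\infty$ in $C^1$. Suppose also, as they do, that the regular values of $V_\infty$ are dense.

If $\min V_\infty<0$, take a regular value $-b\in(\min V_\infty,0)$ and let $E=\{V_\infty<-b\}$. For large $u$ we have $V_u<-b/2$ on $E$ and $\nabla V_u\cdot\nabla V_\infty>0$ on $\partial E$. The set $\{c>0\}\times E$ is then forward invariant and has positive mass, and $c\to\infty$ on it. This contradicts convergence. The case $\max V_\infty>0$ is symmetric. So $V_\infty=0$, which is the optimality condition for the loss. We have proved:

**Proposition 6.1 (Trainability).** *Let Assumptions 1.1 and 1.2 hold, and fix $\sigma>0$ and $t>0$.*

*(i) For every $\epsilon>0$ there is $s<\infty$, the same for all $\mu_{\rm in}\in\mathcal I_R$, such that SGD for time $t$ followed by (28) for time $s$ satisfies*

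$$\liminf_{n\to\infty,\ \eta\to0}\operatorname{Prob}\big(\mathcal L\le\mathcal L^*+\epsilon\big)\ge1-\epsilon .$$

*(ii) Almost surely, if the noiseless flow of both layers started from $\mu_t$ converges in $W_2$, and the regular values of $V_\infty$ are dense, then its limit is a global minimizer.*

The common noise is essential in (i). For a flow with Lipschitz coefficients, letting $\mu_{\rm in}$ shrink to a point reduces the network to a single neuron on every bounded time interval.

## 7. Illustrative example: uniform data on the sphere

For uniform $\nu$, the integrals in Lemma 2.1 are explicit. When $c=c'$ and $r\to0$, the drift of $r$ and the rate of its quadratic variation are, to leading order,

$$\frac{\sigma c^2(d-2)}{2\pi d}\qquad\text{and}\qquad\frac{2\sigma c^2}{\pi d}\,r .$$

In the time variable $s=\sigma c^2t/(2\pi d)$, these are the coefficients of the squared Bessel process

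$$dr=(d-2)\,ds+2\sqrt r\,dw_s,$$

where $w$ is a Brownian motion. Two nearly identical neurons thus separate at a speed that depends neither on their distance nor, for large $d$, on the dimension. For a smooth unit the drift would be proportional to $r$.

The following count is heuristic and is not used in the proofs. If the relative noise had variance $r^\xi$, selection at scale $\ell$ would give a speed of order $\ell^{\xi-1}$. The sum over small dyadic scales diverges exactly when $\xi\le1$. The ReLU has $\xi=1$, which explains why no single scale suffices and why the induction of Sec. 4.2 is needed.

## 8. Concluding remarks

In the limit studied here, the correlated noise of SGD acts on a ReLU network in a way that neither standard model captures. Unlike a random flow, it places neurons in every region of parameter space at once. Unlike Langevin noise, it concentrates them on a set of zero volume. The first effect supplies the support hypothesis of the mean-field convergence theory.

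The results have definite limits. The constant $m$ in (6) comes from compactness, and we give no bound on the width needed to observe it. Proposition 6.1(ii) removes the assumption on the initial support, but keeps the usual convergence and Sard-type hypotheses. We have treated units without bias, nearly uniform data, and the regime in which label noise dominates. With exact labels the noise covariance depends on the residual, and the change of measure in Sec. 3 is not available.

Two questions seem most natural. The first is to find the dimension of $\mu_t$. The second is whether, with weight decay, the limit process has a unique stationary law, so that SGD forgets its initialization entirely.
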